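# On the Depth of Neural Nets for the Two Spiral Task: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike theory converts a reachability assumption into a depth bound for residual networks. Its original test case is the two spiral task with two neurons per layer. This paper asks how many layers reachability takes in that test case when the spirals make $n$ turns. Untwisting them turn by turn suggests order $n$, while counting oscillations suggests order $\log n$. We prove that the answer is $\sqrt n$ up to logarithmic factors, for both tanh and leaky ReLU. The lower bound holds for arbitrary weights and constrains every depth bound that is independent of the number of samples. With a third neuron per layer, $O(\log^2 n)$ tanh layers suffice.

## 1 Introduction

Optimal control views the layers of a residual network as time steps and its weights as inputs. The choice of depth then becomes the choice of a horizon. Faulwasser, Hempel and Streif [1] used this view to derive depth bounds from turnpike properties; see [2–4] for related results. These bounds presuppose that the data can be steered to their labels. In [1], the corresponding constants are estimated after training on the Two Spiral Task (TST) of [5], and their a-priori estimation is left open.

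The experiments in [1] vary the number of samples but keep the spirals at one turn. Here we vary the number of turns $n$ and ask for the least depth at which the same architecture classifies the entire spirals.

The available general tools say little about this question. Counting oscillations or connected components [6, 7] gives lower bounds of order at most $\log n$ at fixed width. Topological obstructions to narrow networks [8, 9] concern linked or enclosed classes and can be evaded by non-injective residual layers, whereas the TST consists of two disjoint arcs. For invertible maps it is classical that winding grows at most linearly under composition, cf. [10], but residual layers need not be invertible. Finally, slightly wider ReLU networks simulate all wide ones, outside a set of small measure, with polynomial overhead [11].

Let $N_d^\star(n)$ denote the least sufficient depth at width $d$. We prove

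$$
c\sqrt n\;\le\; N_2^\star(n)\;\le\;
\begin{cases}
C\sqrt n\,(\log n)^{1/2} & \text{for leaky ReLU},\\
C\sqrt n\,(\log n)^{3/2} & \text{for tanh},
\end{cases}
$$

and $N_3^\star(n)\le C\log^2 n$ for tanh. We know of no earlier polynomial lower bound for this task that allows non-injective layers.

The exponent comes from a trade-off. One layer can reverse the sense of rotation of a spiral at only boundedly many radii. Once the spiral has been split into $m$ stretches of alternating sense, all of them can be unwound in parallel, by a bounded angle per layer. This leads to about $m+n/m$ layers.

The proofs borrow Hopf's secant map [12], sawtooth doubling [6], and the extraction of linear and quadratic maps from smooth activations [13].

Section 2 fixes the setting. Section 3 proves the lower bound and Section 4 constructs the networks. Section 5 lists what remains open.

## 2 Reachability in the Two Spiral Task

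As in [1], a network of width $d$ and depth $N$ is the system

$$
x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_k\in\mathbb R^d,\quad k=0,\dots,N-1, \tag{1}
$$

where $\sigma$ acts componentwise.

### 2.1 Problem Statement

For an integer $n\ge2$ and a scale $\nu>0$, the classes and their labels are

$$
\Gamma^\pm\doteq\{\pm\nu t(\cos t,\sin t)\mid 1\le t\le 2\pi n\},\qquad \bar x^\pm\doteq(\pm1,0).
$$

We omit $t<1$ because the spirals would meet at the origin. For $d=3$, data and labels are padded with a zero.

Fix $\varepsilon\in(0,1)$. Then $N_d^\star(n)$ is the least $N$ for which some $\nu$ and some weights give $\|x_N-\bar x^\pm\|\le\varepsilon$ for all $x_0\in\Gamma^\pm$. Our bounds do not depend on $\varepsilon$.

The scale $\nu$ is free because a tanh layer moves each coordinate by less than one, so a fixed $\nu$ would force linear depth for a trivial reason. The lower bound holds for every $\nu$. The upper bounds hold for every $\nu$ with leaky ReLU, and for all sufficiently small $\nu$, depending on $n$ and $\varepsilon$, with tanh.

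**Assumption 1 (Tame activation).** The function $\sigma$ is a locally uniform limit, as $\eta\downarrow0$, of real-analytic functions $\sigma_\eta$. The map $(\eta,s)\mapsto\sigma_\eta(s)$ is definable in the real exponential field.

This covers tanh, ReLU and leaky ReLU. For the latter two, replace $|s|$ by $\sqrt{s^2+\eta^2}$.

### 2.2 Preliminaries

The real exponential field is o-minimal [14]. Hence the members of a definable family of sets have a uniformly bounded number of connected components [15, Ch. 3]. In particular, there is an integer $\kappa\ge1$ such that every set

$$
\{x\in\mathbb R^2\mid x+\sigma_\eta(Ax+b)=z\}\quad\text{has at most $\kappa$ components.} \tag{2}
$$

An *arc* is an injective $C^1$ map $\zeta:[0,T]\to\mathbb R^2$ with nonvanishing derivative. For $s<t$, let $\Theta(s,t)\in\mathbb R$ be a continuous choice of the angle of $\zeta(t)-\zeta(s)$. It extends continuously to $s=t$, where it gives the tangent angle $\vartheta(t)\doteq\Theta(t,t)$. The second coordinate of a point is called its *height*.

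**Lemma 1 (Tangents at extreme points).**

(i) If $\zeta(t)$ lies on the boundary of the convex hull of $\zeta([s,t])$, then $|\vartheta(t)-\Theta(s,t)|\le\pi$, and likewise for $\zeta(s)$. Thus the tangent angles at any two points of an arc on the boundary of its convex hull differ by at most $2\pi$.

(ii) Suppose that the height is nonconstant, that its minimum and maximum are attained at the endpoints, and that both end tangents are horizontal. Let $e_0,e_T\in\{\pm1\}$ be the signs of their first components. Put $v=1$ if the arc ascends and $v=-1$ otherwise. Then

$$\vartheta(T)-\vartheta(0)=\tfrac\pi2\,v\,(e_0-e_T).$$

*Proof.* In (i), the secants ending at $\zeta(t)$ point into one closed half-plane. By continuity their angles lie in an interval of length $\pi$.

In (ii), follow $\Theta$ from $(0,0)$ via $(0,T)$ to $(T,T)$. If $v=1$, all these secants point into the closed upper half-plane. So $\Theta$ stays in $[0,\pi]$ up to a fixed multiple of $2\pi$, which gives the formula. If $v=-1$, use $[-\pi,0]$. ∎

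## 3 A Winding Approach to Depth Bounds

We follow the decision boundary through the network. The quantity to track must allow for changes in the sense of rotation.

**Definition 1 (Winding in $m$ stretches).** A time $t$ is *exposed* for an arc $\zeta$ if $\zeta(t)$ lies on the boundary of the convex hull of $\zeta([0,t])$. For an analytic function $\phi:\mathbb R^2\to\mathbb R$ with regular value $0$, let

$$
W_m(\phi)\doteq\sup\sum_{i=1}^m|\vartheta(u_i)-\vartheta(u_{i-1})|.
$$

The supremum runs over all arcs in $\{\phi=0\}$ and all their exposed times $u_0\le\dots\le u_m$.

Note that $0$ is always exposed and that $W_m$ is invariant under similarities.

### 3.1 Winding under Fibered Maps

Call an analytic map $G:\mathbb R^2\to\mathbb R^2$ *fibered* if $h'\circ G=h$ for some nonconstant affine functions $h,h':\mathbb R^2\to\mathbb R$.

**Proposition 2 (Effect of one fibered map).** Let $G$ be fibered, and let the preimage of every point have at most $\kappa$ components. Let $\psi$ be analytic, and let $0$ be a regular value of both $\psi$ and $\phi=\psi\circ G$. Then, with $m'=m+\kappa-1$,

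$$
W_m(\phi)\le W_{m'}(\psi)+20\pi m'.
$$

*Proof.* After similarities in the source and the target, $G$ preserves height. Fix an arc $\zeta$ in $\{\phi=0\}$, with height $y(t)$, and exposed times $u_0\le\dots\le u_m$.

*Step 1: Alternating records.* Put $t_0=T$. Let $t_j$ be the first maximizer of $y$ on $[0,t_{j-1}]$ for odd $j$, and the first minimizer for even $j$. From $t_1$ on, these times decrease strictly until they reach $0$. The positive ones with $j\ge2$ are critical points of $y$. By analyticity the process stops, so

$$t_0\ge t_1>\dots>t_J=0.$$

Write $\theta_j=\vartheta(t_j)$. Lemma 1(i) gives $|\theta_j-\theta_{j+1}|\le2\pi$ for $1\le j<J$. Applied to $\zeta|_{[0,u]}$, it also gives

$$
|\vartheta(u)-\theta_j|\le2\pi\qquad\text{for exposed }u\in[t_j,t_{j-1}]. \tag{3}
$$

This settles the case $J=1$, so assume $J\ge2$.

*Step 2: The image curve.* Let $\xi:\mathbb R\to\mathbb R^2$ parametrize the component of $\{\psi=0\}$ that contains $G\circ\zeta$, periodically if the component is closed. Orient $\xi$ so that $\nabla\psi$ lies on the same side of $\xi$ as $\nabla\phi$ does of $\zeta$. Write $G\circ\zeta=\xi\circ f$ with $f$ continuous and $f(0)=0$, and put $I_j=f([0,t_j])$.

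For $1\le j<J$, the height $y(t_j)$ is not attained before $t_j$. Hence $f(t_j)$ is a nonzero endpoint of $I_j$ that $f$ does not attain earlier. For the same reason, if $\xi$ is periodic, then $I_1$ is shorter than a period. Thus $\xi|_{I_1}$ is an arc.

Let $\tilde\vartheta$ be the tangent angle of $\xi$ and put $\tilde\theta_j=\tilde\vartheta(f(t_j))$. The height on $I_j$ has its extremes at $f(t_j)$ and $f(t_{j+1})$, so $|\tilde\theta_j-\tilde\theta_{j+1}|\le2\pi$.

*Step 3: There are few reversals.* For $1\le j<J$, let $s_j$ be the sign of $f(t_j)$. If $s_j\ne s_{j+1}$, then the open arc $\zeta((t_{j+1},t_j))$ meets $G^{-1}(\xi(0))$. This preimage lies in the one-dimensional manifold $\{\phi=0\}$. It avoids $\zeta(t_j)$ and $\zeta(t_{j+1})$, whose heights differ from $y(0)$. The open arc therefore contains a whole component of the preimage. A further component contains $\zeta(0)$. Hence $(s_j)$ changes sign at most $\kappa-1$ times.

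*Step 4: Between reversals, winding is preserved exactly.* Call $j$ *regular* if $2\le j\le J-2$ and $s_{j-1}=s_j=s_{j+1}$. At most $2\kappa$ of the indices $1,\dots,J-1$ are irregular.

Let $j$ be regular. Then $f(t_j)$ is an interior extremum of the height on $I_{j-1}$, and $f(t_{j+1})$ is one on $I_j$. At both points $\nabla\psi$ is vertical. Since $G$ preserves height, $\nabla\phi=DG^\top\nabla\psi=\nabla\psi$ there. So $\zeta$ and $\xi$ have the same horizontal unit tangents at the corresponding points.

Apply Lemma 1(ii) to $\zeta$ between $t_{j+1}$ and $t_j$, and to $\xi$ between $f(t_{j+1})$ and $f(t_j)$. This yields

$$
\tilde\theta_j-\tilde\theta_{j+1}=s_j\,(\theta_j-\theta_{j+1}). \tag{4}
$$

*Step 5: Exposed times in the image.* Let $\xi_+$ be the arc of $\xi$ running from $0$ to $f(t_1)$. For $1\le j\le J$, let $j^\circ$ be the odd member of $\{j-1,j\}$. Let $w_j$ be the first parameter along $\xi_+$ at which the height equals $y(t_{j^\circ})$. The $w_j$ are exposed for $\xi_+$ and depend monotonically on $j$.

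Consider the union of $I_{j^\circ}$ with the interval between $0$ and $w_j$. It is a subinterval of $I_1$ on which both $w_j$ and $f(t_{j^\circ})$ maximize the height. By Lemma 1(i) and Step 2,

$$
|\tilde\vartheta(w_j)-\tilde\theta_j|\le4\pi. \tag{5}
$$

*Step 6: Summation.* By (3), replacing $u_0,\dots,u_m$ by a monotone list of times $t_j$ changes the sum in Definition 1 by at most $4\pi m$. Insert into this list all $t_j$ with $s_j\ne s_{j+1}$. The sum does not decrease and now has at most $m'$ terms.

Within each term, all regular increments have the same sign $s_j$. By (4), passing from $\theta$ to $\tilde\theta$ loses at most $4\pi$ per irregular index. By (5), passing to the $w_j$ loses at most $8\pi m'$. The total loss is at most $4\pi m+8\pi\kappa+8\pi m'\le20\pi m'$. ∎

### 3.2 A Lower Bound on the Depth

**Theorem 3 (Necessary depth at width two).** Let Assumption 1 hold and let $d=2$. Suppose that the first coordinate of $x_N$ is positive on $\Gamma^+$ and negative on $\Gamma^-$. Then, whatever the weights and the scale,

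$$
n\le 2+20N\big(1+(\kappa-1)N\big).
$$

In particular, $N_2^\star(n)\ge\sqrt{(n-2)/(20\kappa)}$.

*Proof.* Strict separation of compact sets survives small perturbations. We may thus replace $\sigma$ by some $\sigma_\eta$ and assume $a_{12}\ne0$ in every weight matrix.

For a layer $F=(F^1,F^2)$, put

$$H(x)=\big(F^1(x),\,a_{11}x^1+a_{12}x^2\big).$$

This is an analytic diffeomorphism: from $H(x)=(p,z)$ one recovers $x^1=p-\sigma(z+b^1)$ and then $x^2$. The map $H$ is fibered because its second component is linear. The map $F\circ H^{-1}$ is fibered because it preserves the first coordinate. By (2), its point preimages have at most $\kappa$ components. So the network is a composition of $2N$ fibered maps, at least $N$ of which are injective.

Let $\phi_j$ be the first output coordinate as a function of the state after $j$ of these maps. By Sard's theorem, after subtracting a small constant, $0$ is a regular value of every $\phi_j$. The zero set of $\phi_{2N}$ is a line, so $W_m(\phi_{2N})=0$ for all $m$. Applying Proposition 2 repeatedly, with $\kappa=1$ for the injective maps, gives

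$$
W_1(\phi_0)\le 40\pi N\big(1+(\kappa-1)N\big). \tag{6}
$$

Now identify $\mathbb R^2$ with $\mathbb C$. Consider the embedded rectangle

$$\{\nu te^{i(t+\omega)}\mid 1\le t\le2\pi n,\ 0\le\omega\le\pi\}.$$

The function $\phi_0$ has opposite signs on the sides $\omega=0$ and $\omega=\pi$. Hence a connected set of zeros joins the other two sides. This set contains an arc $\zeta$ from radius $\nu$ to radius $2\pi n\nu$, which we trim so that $|\zeta(t)|>|\zeta(0)|$ for $t>0$.

Along this arc, $\arg\zeta$ increases by at least $2\pi n-1-\pi$. Since $1-\zeta(0)/\zeta(t)$ has positive real part, the increase of $\Theta(0,\cdot)$ differs from that of $\arg\zeta$ by at most $\pi$. The final time $T$ is exposed, so Lemma 1(i) gives

$$W_1(\phi_0)\ge\vartheta(T)-\vartheta(0)\ge2\pi n-1-3\pi\ge2\pi(n-2).$$

Together with (6), this proves the claim. ∎

If $\sigma=\tanh$ and all $\|A_k\|<1$, the layers are injective. The proof then applies with $\kappa=1$ and returns the expected linear bound. The networks of Section 4 beat that bound by folding.

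### 3.3 Consequence for Sample-Independent Bounds

Given finitely many samples $x^i\in\Gamma^\pm$ with labels $\bar x^i$, consider the training problem

$$
\min_{\{\mathbf u_k\}}\ \sum_{k=0}^{N-1}\big(q\,e(\mathbf x_k)+r\|\mathbf u_k\|^2\big)+\gamma\,e(\mathbf x_N),\qquad e(\mathbf x)\doteq\max_i\|x^i-\bar x^i\|^2, \tag{7}
$$

subject to (1), with $\mathbf u_k=(A_k,b_k)$ and $q,r,\gamma>0$. Taking the maximum follows the proposal in [1] for removing the dependence on the number of samples.

**Corollary 4 (Limit of sample-independent bounds).** Let Assumption 1 hold and let $d=2$. Suppose that, for every finite sample, some optimal solution of (7) with depth $\hat N$ satisfies $e(\mathbf x_{\hat N})\le\varepsilon^2$. Then $\hat N\ge\sqrt{(n-2)/(20\kappa)}$.

*Proof.* The cost of the zero input is bounded uniformly over samples, and hence so are the optimal weights. Take increasing samples whose union is dense, and pass to a convergent subsequence of weights. The limit network has error at most $\varepsilon$ on $\Gamma^\pm$, so Theorem 3 applies. ∎

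## 4 Constructive Bounds – Unwinding the Two Spirals

From now on, $\sigma$ is tanh or a leaky ReLU $\alpha s+(1-\alpha)s_+$ with $0<\alpha<1$. Points are written as $(x,y)$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

### 4.1 Building Blocks

**Definition 2 (Cost of a map).** A continuous map $G$ has *cost* at most $N$ if there are networks $\Phi_\delta$ of depth $N$ with $\delta^{-1}\Phi_\delta(\delta\,\cdot)\to G$ locally uniformly as $\delta\downarrow0$.

Cost is subadditive under composition. By a diagonal argument, a bound on the cost passes to locally uniform limits. The cost of a scalar function $g$ means that of $(x,y)\mapsto(x,g(y))$. We use *shears* and *kinks*,

$$
S_f(x,y)\doteq(x+f(y),y),\qquad K_\lambda(y)\doteq y+(\lambda-1)y_+\quad(\lambda>0).
$$

An increasing piecewise linear (PL) bijection is a composition of affine maps and one kink per breakpoint, applied from right to left. Each $\lambda$ is the ratio of two adjacent slopes.

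**Lemma 5 (Elementary maps).**

(a) Affine maps have cost $O(1)$. If $f$ is continuous and PL with $p$ pieces, then $S_f$ has cost $O(p)$. For tanh, polynomial pieces of degree at most $m$ are allowed, at cost $O(pm)$.

(b) Some odd function $Z$ of cost $O(1)$ is smooth near $0$ and $4$, and satisfies $Z'(0)>0>Z'(4)$ and $|Z|\le-Z(4)$ on $[-4,4]$.

(c) For leaky ReLU, every kink has cost $O(1)$. For tanh, $\lambda\in[\frac12,2]$ and $0<\tau<\frac12$, some map of cost $O(\log(1/\tau))$ is within $\tau$ of $(x,K_\lambda(y))$ on $[-1,1]^2$.

*Proof for leaky ReLU.* A large bias makes a layer affine on any given compact set, and a layer with $A=0$ gives any translation. This yields all affine maps.

In the input coordinates $z=Ax$, a bias-free layer reads $(A^{-1}+\alpha I)z+(1-\alpha)z_+$. So $z\mapsto Bz+z_+$ has cost $O(1)$ for a dense set of matrices $B$, and hence for all $B$. Translating $z_2$ to negative values removes the term $(z_2)_+$. This gives the kinks and the shear by $y_+$, and proves (a) and (c).

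For (b), take $z_1=y+1$, $z_2=2-(z_1)_++\eta x$ and $Bz=(z_2,z_1/2)$. Then

$$Bz+z_+=\big(2+\eta x,\ \tfrac12(3-Z(y))+O(\eta)\big),\qquad Z(y)\doteq2\operatorname{clip}(y)-y.$$

Rescale affinely and let $\eta\to0$.

*Proof for tanh.* Since $\tanh s=s+O(s^3)$, affine maps have cost one.

(a) In unscaled coordinates $(X,Y)=\delta(x,y)$, add $\tanh(aY/\delta+b+c_1X+\delta c_0)$ to $X$ and then subtract $\tanh(aY/\delta+b)$. In the limit this is

$$x\mapsto x+(c_1x+c_0)\operatorname{sech}^2(ay+b).$$

Rescaling and letting first $c_1\to\infty$ and then $b\to-\infty$ gives $x\mapsto e^{2ay}x$. Conjugating the case $c_1=0$ by such maps gives the shears by $ce^{a'y}\operatorname{sech}^2(ay)$ for all $a,a',c$.

Now $e^{2ay}\operatorname{sech}^2(ay)=(1+\tanh ay)^2$. Multiply this by $c(e^{a'y}-1)/4$ and let $a\to\infty$. It follows that the shear by $c(e^{a'y_+}-1)$ has cost $O(1)$. For a polynomial $Q$ of degree $m$,

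$$Q\big((e^{\eta y_+}-1)/\eta\big)\to Q(y_+)\qquad(\eta\to0).$$

So the shear by $Q(y_+)$ has cost $O(m)$. Sums of shifted and reflected copies give (a).

(b) Apply $Y\mapsto Y-\tanh((1+\delta^2)Y)$ and then $Y\mapsto Y-\tanh(3Y/\delta^2)$. The rescaled limit is $Z(y)\doteq3y-y^3$.

(c) Squaring has cost $O(1)$, because $(2-Z(1+\eta y))/(3\eta^2)\to y^2$. If $\mu$ is PL with three pieces, then $x\mapsto x\mu(y)$ also has cost $O(1)$, by (a) and

$$\big((\eta x+\mu(y))^2-\mu(y)^2\big)/(2\eta)\to x\mu(y).$$

Let $g(0)=0$, with $g'$ equal to $1$ for $y\le0$, equal to $\lambda$ for $y\ge\tau$, and affine in between. Then $|g-K_\lambda|\le\tau$. At cost $O(1)$, replace $x$ by $v=g(y)+\tau^2xg'(y)$. Since $(g^{-1})'$ is $O(1/\tau)$-Lipschitz,

$$g^{-1}(v)=y+\tau^2x+O(\tau^3).$$

The function $g^{-1}$ is affine on either side of $[0,g(\tau)]$. On that interval it equals $2v/(1+\sqrt{1+2(\lambda-1)v/\tau})$, where the radicand lies in $[\frac14,4]$.

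Chebyshev interpolants of a function that is bounded and analytic on a complex neighborhood of an interval converge geometrically [16, Thm. 8.2]. Here this applies in the variable $v/\tau$, uniformly in $\lambda$. So a continuous piecewise polynomial $Q$, with three pieces of degree $O(\log(1/\tau))$, is within $\tau^3$ of $g^{-1}$. By (a) we can form

$$\big((Q(v)-y)/\tau^2,\ v\big)=(x,K_\lambda(y))+O(\tau).$$

Reducing $\tau$ by a constant factor proves (c). ∎

The next lemma adds a rapidly oscillating function of $y$ to $x$ without using a third coordinate. For $L\ge1$, let $\Delta_L(y)=\operatorname{dist}(y,2\mathbb Z)$ on $[0,2^L]$ and $\Delta_L=0$ elsewhere.

**Lemma 6 (Sawtooth shears).** The shear by $\Delta_L$ has cost $O(L)$.

*Proof.* Let $f$ be continuous with $f(0)=0$. The Lozi-type map $B_\eta(x,y)=(y,|y|+\eta x)$ and its inverse have cost $O(1)$. We have

$$
B_\eta^{-1}S_{-\eta f}B_\eta(x,y)=\Big(x+\frac{|y|-|y'|}{\eta},\ y'\Big),\qquad y'=y-\eta f(|y|+\eta x).
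$$

As $\eta\to0$, this tends to the shear by $\operatorname{sgn}(y)f(|y|)$. The convergence is locally uniform, also near $y=0$, because $f(0)=0$. Since $S_{-\eta f}$ is linearly conjugate to $S_f$, odd extension adds only $O(1)$ to the cost.

Start with one tent on $[0,1]$. Extend oddly and shift the support back to start at $0$, and do this $L$ times. The result is a triangular wave with $2^L$ teeth of alternating sign. A shifted multiple of it differs from $\Delta_L$ by a PL function with four breakpoints. ∎

### 4.2 Two Neurons per Layer

**Theorem 7 (Sufficient depth at width two).** For leaky ReLU, $N_2^\star(n)=O(\sqrt{n\log n})$. For tanh, $N_2^\star(n)=O(\sqrt n\,\log^{3/2}n)$.

*Proof.* By monotonicity we may assume that $n$ is large. Let $2\le2^L\le n$, with $L$ chosen below, and put

$$M=\lceil 3n/2^L\rceil,\qquad \Delta(\theta)=\pi M\,\Delta_L\big(\theta/(\pi M)\big).$$

On $[0,3\pi n]$ we have $\Delta(\theta)\equiv\pm\theta \pmod{2\pi}$, and the sign changes at the multiples of $\pi M$.

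We first construct a separating map for $\nu=1$, using exact kinks. This map is odd, so it suffices to follow a point $t(\cos t,\sin t)$ of $\Gamma^+$. Put $\theta=t+\pi/4$.

*Step 1: From circles to squares.* Let $p$ be the odd PL interpolant of $s|s|$ at the nodes $\pm j^2/100$, $0\le j\le\lceil30\sqrt n\rceil$, extended affinely. Adjacent slopes differ by a factor of at most $5$. The interpolation error is at most a quarter of the squared node spacing, which gives

$$s^2\le p(s)\le(s+0.01)^2\qquad\text{on }[0,9n].$$

Apply the map

$$(x,y)\mapsto\big(p^{-1}(p(x)-p(y)),\ p^{-1}(p(x)+p(y))\big).$$

The image has maximum norm $\rho=p^{-1}(p(|x|)+p(|y|))$, so $|\rho-t|\le0.02$. It lies in the same closed octant as $e^{i\theta}$, because $p$ is odd and increasing.

*Step 2: Reversing the sense of rotation.* Put $\tau=n^{-6}$, $\eta=n^{-9}$ and $\rho_j=j\pi M-\pi/4$ for $1\le j\le2^L$. For each $j$, define odd increasing PL functions by

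$$
\chi_1(y)=\begin{cases}\eta y/Z'(0),&0\le y\le\rho_j,\\ 4+\eta(y-\rho_j-\tau)/|Z'(4)|,&y\ge\rho_j+\tau,\end{cases}
$$

$$
\chi_2(v)=\begin{cases}v/\eta,&0\le v\le\eta\rho_j,\\ \rho_j+\tau+(v+Z(4))/\eta,&v\ge-Z(4),\end{cases}
$$

with affine interpolation in between. Let $g_j=\chi_2\circ Z\circ\chi_1$. By Taylor expansion and Lemma 5(b), the following hold for $|y|\le9n$, up to an error $\tau$:

- $g_j(y)=y$ if $|y|\le\rho_j$;
- $g_j(y)=-y$ if $|y|\ge\rho_j+\tau$;
- $|g_j(y)|\le|y|$ in all cases.

Apply all $g_j$ in turn to the second coordinate. Up to an error $n\tau$, the point stays on the square of maximum norm $\rho$, and one of two cases occurs.

(V) If $\operatorname{dist}(\theta,\pi\mathbb Z)<\pi/4$, the point lies on a vertical side and stays there. This is the side met by the ray through $e^{i\Delta(\theta)}$.

(H) Otherwise $|y|=\rho$, and $|\rho-\rho_j|>\frac12$ for every $j$. The sign of $y$ changes once for each $j$ with $j\pi M<\theta$. So the point ends in the same closed octant as $e^{i\Delta(\theta)}$.

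The maps of Steps 3 and 4 together are $O(n^3)$-Lipschitz, so the error $n\tau$ is negligible.

*Step 3: A thin ring.* Put $\beta=n^{-3}$. Apply the odd PL maps that are linear on $[-\frac12,\frac12]$ and are given by $x\mapsto3+\beta x$ and $y\mapsto1+\beta y$ on $[\frac12,\infty)$. The square becomes the rectangle

$$R_u=\partial\big([-3-u,3+u]\times[-1-u,1+u]\big),\qquad u=\beta\rho,$$

and half-sides go to half-sides.

Let $\omega$ be counterclockwise arc length on $R_u$, measured from the midpoint of the right side and normalized to total length $2\pi$. Up to $O(u)$, the vertical sides are given by $\operatorname{dist}(\omega,\pi\mathbb Z)\le\pi/8$. We claim that

$$
\operatorname{dist}\big(\omega-\Delta(\theta),\,2\pi\mathbb Z\big)\le 3\pi/8+O(u). \tag{8}
$$

In case (V), this bound is $\pi/8+\pi/4$. In case (H), up to symmetry, $\omega\in[\pi/8,\pi/2]$ and $\Delta(\theta)\in[\pi/4,\pi/2]$.

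*Step 4: Unwinding in parallel.* Put

$$f(u)=\frac{\Delta(u/\beta+\pi/4)}{10\pi M}\in[0,\tfrac1{10}].$$

Let $T$ move each $R_u$ clockwise along itself by the arc length $f(u)$, and let $T$ be the identity outside the ring where $f\neq0$. The iterates $T^j$, $j\le80M$, are $O(n^3)$-Lipschitz.

Since $R_u$ has length $16+8u$, the map $T^{80M}$ decreases $\omega$ by $\Delta(\rho+\pi/4)/(1+u/2)$. This is within $0.02+o(1)$ of $\Delta(\theta)$. By (8), the point ends with $|\omega|\le3\pi/8+0.03$, and hence with $x\ge0.9$.

*Step 5: Factorizing $T$.* Fix $u$, write $f=f(u)$, and use clockwise arc length on $R_u$. Let $U_{a,b}$ be the PL map that is the identity outside $[a,b]$ and has slopes $2$, $1$, $\frac12$ on $[a,a+f]$, $[a+f,b-2f]$, $[b-2f,b]$. Let $m_1,\dots,m_4$ be the side midpoints in clockwise order. Checking each linear piece shows that

$$
T=U_{m_2-f,\,m_3+2f}\circ U_{m_4-f,\,m_1+2f}\circ U_{m_1,m_2}\circ U_{m_3,m_4}.
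$$

Each factor involves only one corner. For the upper right corner, put $X=x-3$ and $Y=y-1$, and use the global coordinates

$$(s,u)=(X-Y,\ \max\{X,Y\}).$$

This change of coordinates and its inverse have cost $O(1)$. On the two adjacent sides, $s$ is clockwise arc length, and the midpoints are at $-3-u$ and $1+u$. The other corners are analogous.

With $K_{\lambda,c}(s)=c+K_\lambda(s-c)$, we have

$$U_{a,b}=K_{2,a}\circ K_{1/2,\,a+f}\circ K_{1/2,\,b-2f}\circ K_{2,b},$$

which is the identity wherever $f(u)=0$. Each breakpoint is affine in $(u,f(u))$. So each factor is a kink conjugated by a shear, and that shear has cost $O(L)$ by Lemma 6. Thus $T$ consists of 16 kinks and of further maps of total cost $O(\log n)$.

*Step 6: Counting layers.* For leaky ReLU, the total cost is $O(\sqrt n+2^L+M\log n)$. Choose $2^L\asymp\sqrt{n\log n}$.

For tanh, split each $K_\lambda$ into $O(1+|\log\lambda|)$ kinks with ratios in $[\frac12,2]$. Replace these using Lemma 5(c), with accuracy $n^{-C}$. By homogeneity, the lemma applies on any square of polynomial size.

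To control the error, consider separately the map of Step 1, each $g_j$, the map of Step 3, and $T^{80M}$. In each of these products, the intermediate states and the Lipschitz constants of the remaining partial products are polynomially bounded in $n$. A telescoping sum therefore makes each error smaller than any prescribed power of $1/n$, if $C$ is a large constant. The case analysis of Step 2 tolerates such errors. The total cost is

$$O(\sqrt n\log n+2^L\log^2n+M\log n).$$

Choose $2^L\asymp\sqrt{n/\log n}$.

In both cases we obtain a map of the asserted cost with $\pm x\ge\frac12$ on $\Gamma^\pm$. For leaky ReLU, rescaled networks are again networks. It then suffices to prepend the scaling by $1/\nu$ and to append $(\operatorname{clip}(2x),0)$, which has cost $O(1)$ as a limit of maps with two kinks. For tanh, take $\delta=\nu$ small in Definition 2. The outputs then have size $O(\nu)$ and satisfy $\pm x\ge\nu/4$. A last layer that adds $\tanh(x/\nu^2)$ to $x$ brings them within $\varepsilon$ of their labels. ∎

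The theorem also gives a converse to Corollary 4. Take the constructed network with error $\varepsilon/2$, at an admissible scale $\nu$. Its running cost in (7) is at most some $\hat V$ that does not depend on the sample. Hence, at the depth of Theorem 7, every optimal solution on every sample has $e(\mathbf x_N)\le\hat V/\gamma+\varepsilon^2/4$. This is at most $\varepsilon^2$ for large $\gamma$.

### 4.3 Three Neurons per Layer

**Proposition 8 (One more neuron).** For tanh, $N_3^\star(n)=O(\log^2n)$.

*Proof.* The maps of Section 4.1 can act on any two coordinates. Start from $(x,y,z)=(\pm t\cos t,\pm t\sin t,0)$. Two shears give $z=t^2$.

Chebyshev interpolation on dyadic intervals yields a continuous function $Q$ with $|Q(z)-\sqrt z|\le n^{-10}$ on $[1,(2\pi n)^2]$. It has $O(\log n)$ pieces of degree $O(\log n)$. Replace $x$ and then $z$ by

$$v=Q(z)+n^{-4}x=t+o(1),\qquad n^4(v^2-z)=2tx+o(1).$$

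Kinks of ratios $n^{\pm3}$ turn the two coordinates other than $v$ into $\operatorname{clip}(2tx)$ and $\operatorname{clip}(2y)$, up to $o(1)$. The cost so far is $O(\log^2n)$.

The wave $w(t)=1-\frac2\pi\operatorname{dist}(t,2\pi\mathbb Z)$ has the sign of $\cos t$. It satisfies $|w|\le1$, and $|w(t)|\ge\frac12$ whenever $|\cos t|\ge1/\sqrt2$. By Lemma 6 we can form, at cost $O(\log n)$ and up to $o(1)$,

$$X=\operatorname{clip}(2tx)-w(t),\qquad Y=\operatorname{clip}(2y)-w(t-\pi/2).$$

On $\Gamma^+$, the two terms of each difference have the same sign, so $|X|,|Y|\le1$. On $\Gamma^-$ they have opposite signs, and the larger of $|\cos t|$ and $|\sin t|$ gives $\max\{|X|,|Y|\}\ge\frac32$.

Overwrite $v$ by $\frac14-(|X|-1)_+-(|Y|-1)_+$. The first coordinate now separates the classes, and we finish as in Theorem 7. ∎

## 5 Discussion and Open Problems

For the architecture and the example of [1], the best sample-independent depth bound has order $\sqrt n$, up to logarithms. The task is solvable at width two, yet one more neuron reduces the depth superpolynomially. An a-priori estimate of the reachability constants in [1] must therefore account for the geometry of the classes and the width together.

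The logarithmic gap between Theorems 3 and 7 remains open. For leaky ReLU it comes entirely from Lemma 6, which is invoked in every unwinding step.

The constructions use large weights and, for tanh, a small input scale that we have not quantified. They do not determine the growth of the optimal cost in (7). It is also open whether the exponent $1/2$ persists when the weights are bounded independently of $n$.

Finally, Theorem 3 concerns error-free classification of the whole spirals. It does not cover a fixed finite sample, or networks that may misclassify a small portion of the curves. Its proof also uses that a layer factors into two fibered maps. Planar residual blocks with more hidden neurons may lack such a factorization, and their depth requirement is a natural next question.

## References

[1] T. Faulwasser, A.-J. Hempel, S. Streif, "On the turnpike to design of deep neural nets: Explicit depth bounds," arXiv:2101.03000, 2021.

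[2] C. Esteve-Yagüe, B. Geshkovski, D. Pighin, E. Zuazua, "Large-time asymptotics in deep learning," arXiv:2008.02491, 2020.

[3] J. Püttschneider, T. Faulwasser, "On dissipativity of cross-entropy loss in training ResNets," arXiv:2405.19013, 2024.

[4] J. Püttschneider, S. Heilig, A. Fischer, T. Faulwasser, "Towards an optimal control foundation of early exits – Turnpikes and ResNets," arXiv:2611.05120, 2026.

[5] K. Lang, M. Witbrock, "Learning to tell two spirals apart," *Proc. 1988 Connectionist Models Summer School*, 1989.

[6] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[7] M. Bianchini, F. Scarselli, "On the complexity of neural network classifiers: A comparison between shallow and deep architectures," *IEEE Trans. Neural Netw. Learn. Syst.* 25, 2014.

[8] J. Ren, L.-H. Lim, "Low-dimensional topology of deep neural networks," arXiv:2606.31856, 2026.

[9] C. Kuehn, S.-V. Kuntz, T. Wöhrer, "Universal approximation constraints of narrow ResNets: The tunnel effect," arXiv:2603.28591, 2026.

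[10] J. Franks, M. Handel, "Distortion elements in group actions on surfaces," *Duke Math. J.* 131, 2006.

[11] G. Vardi, G. Yehudai, O. Shamir, "Width is less important than depth in ReLU neural networks," arXiv:2202.03841, 2022.

[12] H. Hopf, "Über die Drehung der Tangenten und Sehnen ebener Kurven," *Compositio Math.* 2, 1935.

[13] P. Kidger, T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* 9, 1996.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.
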